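# Random-Split Co-Regularization Is Matched by Feature Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data come with only one view, co-regularized least squares (CoRLS) is often run on two views made by splitting the features at random. We ask whether such a split can accomplish anything that rescaling the features cannot. For arbitrary data we construct deterministic, label-independent feature weights such that ordinary regularized least squares attains the average CoRLS objective, within a factor $1/(1-\varepsilon)$, on every label vector. If CoRLS has average effective dimension $D\ge1$, the reweighted problem has effective dimension $O(D\log(D/\varepsilon))$. Its sequential prediction risk is within a factor $O(\log^2(2+D))$ of that of CoRLS for every target. The bound on effective dimension is optimal among rules that treat the features symmetrically, and among all rules when $\varepsilon\le 1/D$. If whole kernels are assigned to the views instead of scalar features, the optimal order for symmetric rules becomes $D^2$. A well-chosen split, in contrast, can have exponentially smaller risk than every reweighting.

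## 1 Introduction

Co-regularization fits one predictor in each of two views and charges for their disagreement on unlabeled points. Its usual justification is that each view suffices for the task on its own. Many data sets have no evident pair of views, and a common remedy is to divide the features at random. This was tried for co-training in [12]. For the CoRLS algorithm of [15], it is how the views were made in the experiments of [4] and [13], where it often improved test error. Yet a random split is chosen without looking at the problem. This paper bounds what it can contribute.

Existing analyses of CoRLS take the views as given. In [13], Rosenberg and Bartlett compute the Rademacher complexity of the co-regularized class. In [16], that class is identified with a ball in a single reproducing kernel Hilbert space (RKHS), which gives localized bounds. The related analysis in [9] assumes that each view contains an accurate predictor, and [11] meets this assumption by drawing two sets of random features for one kernel. None of these works bounds what random splitting can achieve relative to methods that use no split.

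The closest mathematical results say that random sketching acts like ridge regularization. This is known for sub-Gaussian sketches [5], and in the limit for asymptotically free sketches [10]. Permutation-invariant random matrices are also known to be asymptotically free over the diagonal [1]. A random split supplies much less randomness than these models. It conjugates one arbitrary matrix by random signs, and at a fixed size the result need not resemble any deterministic matrix.

Our main contribution is Theorem 2, which shows that a one-sided comparison nevertheless holds for all data. A single choice of feature weights fits every label vector essentially as well as the random split does on average, at the price of one logarithm in effective dimension. The comparison involves no incoherence assumption, condition number, or count of features. It yields Theorem 1, which compares the actual prediction risks of the two methods. Theorem 3 shows that the logarithm is needed, and that splitting a sum of general kernels behaves differently from splitting scalar features.

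Section 2 describes the model. We state the results in Section 3, interpret them in Section 4, and prove them in Section 5.

## 2 CoRLS with a Random Split

Let $k_1,\dots,k_d$ be kernels. By the Representer Theorem we may restrict each RKHS to the span of the data, so we write $k_j(x,\tilde x)=\psi_j(x)'\psi_j(\tilde x)$ with $\psi_j(x)\in\mathbf R^{b_j}$. Stack these blocks into $\psi(x)\in\mathbf R^n$, and let $b=\max_j b_j$. Scalar features correspond to $b=1$.

A *split* is a vector $s\in\{\pm1\}^d$. Its views $\mathcal F$ and $\mathcal G$ have kernels $\sum_{s_j=1}k_j$ and $\sum_{s_j=-1}k_j$. A *random split* has independent uniform signs. Given $\ell$ labeled and $u$ unlabeled points, $\gamma>0$, and $\lambda\ge0$, CoRLS minimizes

$$\frac1\ell\sum_{i=1}^{\ell}\Big(\frac{f(x_i)+g(x_i)}2-y_i\Big)^2+\gamma\|f\|_{\mathcal F}^2+\gamma\|g\|_{\mathcal G}^2+\lambda\sum_{i=\ell+1}^{\ell+u}[f(x_i)-g(x_i)]^2$$

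and predicts with $(f+g)/2$.

Let $S$ be the diagonal matrix equal to $s_jI$ on block $j$. Writing $f=2\sum_{s_j=1}w_j'\psi_j$ and $g=2\sum_{s_j=-1}w_j'\psi_j$ gives $(f+g)/2=w'\psi$ and $(f-g)/2=(Sw)'\psi$. Let $X$ and $Z$ have rows $\psi(x_i)'$ for the labeled and unlabeled points, respectively. After multiplication by $\ell$, the problem is

$$\min_w\ |y-Xw|^2+w'SBSw,\qquad B=4\ell(\gamma I+\lambda Z'Z). \tag{1}$$

The other loss in [13] averages the squared errors of $f$ and $g$. It gives (1) with $X'X$ added to $B$. Our upper bounds hold for every $X\neq0$ and every positive definite $B$, so they cover both losses.

### 2.1 Notation and Preliminaries

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\preceq$ for the positive semidefinite (psd) order. Expectations $E$ are over the split. The block-diagonal part of a matrix $A$ is $\mathcal D(A)=E[SAS]$, and $\mathcal D$ preserves $\preceq$.

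For a psd matrix $K$, define

$$R(K)=(I+K)^{-1},\qquad H(K)=I-R(K),\qquad N_q(K)=\operatorname{tr}H(K)^q .$$

Regularized least squares (RLS) with kernel matrix $K=TT'$ has fitted values $H(K)y$ and optimal objective

$$y'R(K)y=\min_v\ |y-Tv|^2+|v|^2. \tag{2}$$

The *effective dimension* is $N_1(K)$. Suppose the labels have independent noise of variance $\sigma^2$. Then $2\sigma^2N_1(K)/\ell$ is exactly the expected gap between the error on fresh labels at the same points and the training error [6]. The average variance of the fitted values is $\sigma^2N_2(K)/\ell$. Each $N_q$ increases with the eigenvalues of $K$, and interlacing gives

$$N_1(K+\tilde K)\le \operatorname{rank}K+N_1(\tilde K)\le\operatorname{rank}K+\operatorname{tr}\tilde K. \tag{3}$$

Problem (1) is RLS with

$$K_s=XSB^{-1}SX',$$

which is the co-regularized kernel of [16] in our coordinates. A *weight matrix* is a block-diagonal psd matrix $W$, and we set

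$$K_W=XWX'.$$

RLS with $K_W$ uses the additive kernel $\sum_j\psi_j(x)'W_j\psi_j(\tilde x)$ and has no agreement term. For $b=1$ it is ridge regression with feature $j$ multiplied by $\sqrt{W_j}$. Throughout, $D=E\,N_1(K_s)$.

## 3 Results

### 3.1 Constructing the Weights

Fix $L>0$. Starting from $W=0$, repeat the two updates

$$\Lambda=\mathcal D\big(X'R(K_W)X\big),\qquad W=L\,\mathcal D\big((\Lambda+B)^{-1}\big). \tag{4}$$

Each update reverses the psd order, so the successive values of $W$ increase. They are bounded by $L\,\mathcal D(B^{-1})$, and therefore converge to a positive definite solution of (4). We call this limit the *level-$L$ weights*. It depends on neither the labels nor a split.

The level we need is

$$L_0(\varepsilon)=\min\Big\{64\,b\,\big\lceil\log_4(1+D/\varepsilon)\big\rceil,\ \ 64+3D/\varepsilon\Big\}.$$

Any larger level also works, so an upper bound such as $D\le\ell$ can be used in place of $D$.

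### 3.2 Setup for the Theorems

We measure risk by cumulative log loss, as in [14]. Let $y\sim\mathcal N(\mu,\sigma^2I)$, where the target $\mu\in\mathbf R^\ell$ is arbitrary, and reveal the labels in order. The forecaster with kernel matrix $K$ predicts $y_i$ by its conditional law, given the earlier labels, under $\mathcal N(0,\sigma^2(I+K))$. This is a Gaussian centered at the RLS prediction from those labels.

By the chain rule, the forecaster's expected total log loss exceeds that of the true distribution by the Kullback–Leibler divergence

$$\operatorname{Risk}_\mu(K)=\frac12\Big[\frac{\mu'R(K)\mu}{\sigma^2}+\log\det(I+K)-N_1(K)\Big]. \tag{5}$$

We say that a weight matrix $W$ is *$\varepsilon$-matching* if

$$(1-\varepsilon)\,R(K_W)\preceq E\,R(K_s).$$

By (2), this means that on every label vector the reweighted objective is at most $1/(1-\varepsilon)$ times the average CoRLS objective.

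We say that $W$ is *symmetric for the data* if $\Pi'W\Pi=W$ whenever $\Pi$ is orthogonal, maps blocks onto blocks, and satisfies $\Pi'X'X\Pi=X'X$ and $\Pi'B\Pi=B$. Any deterministic rule based on $X'X$ and $B$ has this property if it is indifferent to the order of the blocks and to the orthonormal basis within each. The iteration (4) is such a rule, because $X'R(K_W)X=(I+X'XW)^{-1}X'X$.

### 3.3 Theorems

**Theorem 1.** *Let $W$ be the level-$L$ weights, with $L\ge L_0(1/2)$. For every target $\mu$ and every $\sigma>0$,*

$$\operatorname{Risk}_\mu(K_W)\le (L+3)^2\,E\operatorname{Risk}_\mu(K_s).$$

For scalar features and $L=L_0(1/2)$, the factor is $O(\log^2(2+D))$. Theorem 1 follows from our main result.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and let $W$ be the level-$L$ weights, with $L\ge L_0(\varepsilon)$. Then $W$ is $\varepsilon$-matching, and*

$$N_q(tK_W)\le (L+3)^q\,E\,N_q(tK_s)\qquad\text{for } q\in\{1,2\},\ 0<t\le1. \tag{6}$$

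*In particular, $N_1(K_W)\le(L+3)D$.*

For $D\ge1$, this gives effective dimension $O(D\log(D/\varepsilon))$ for scalar features and $O(D^2/\varepsilon)$ for arbitrary kernels. The next theorem gives the corresponding lower bounds.

**Theorem 3.** *Let $k\ge3$ and $0<\varepsilon\le1/2$. For each statement below, there is an instance of (1) with $D\le k+1$ for which it holds.*

*(a) $b=1$, and every $\varepsilon$-matching $W$ has $N_1(K_W)\ge\frac k2\big\lfloor\log_2\frac1{2\varepsilon}\big\rfloor$.*

*(b) $b=1$, and every $\varepsilon$-matching $W$ that is symmetric for the data has $N_1(K_W)\ge\frac k2\big\lfloor\log_2\frac k{2\varepsilon}\big\rfloor$.*

*(c) $b=k-1$, and every $\varepsilon$-matching $W$ that is symmetric for the data has $N_1(K_W)\ge k(k-1)/4$.*

Thus $D\log(D/\varepsilon)$ is the optimal order for symmetric rules on scalar features, and for all rules when $\varepsilon\le1/D$. For fixed $\varepsilon$, the order $D^2$ is optimal for symmetric rules on general kernels.

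## 4 Discussion

### 4.1 Interpretation of the Weights

Take $b=1$ and $B$ as in (1), and let $X_j,Z_j$ denote columns. For positive definite $A$ we have $1/(A^{-1})_{jj}=\min\{v'Av:v_j=1\}$. So (4) says that

$$\frac L{W_j}=\Lambda_j+4\ell\gamma+\min_\beta\Big\{4\ell\lambda\Big|Z_j-\sum_{i\ne j}\beta_iZ_i\Big|^2+\sum_{i\ne j}(\Lambda_i+4\ell\gamma)\beta_i^2\Big\}.$$

The minimum is the cost of reconstructing feature $j$ from the other features by ridge regression on the unlabeled points. Features that are hard to reconstruct are penalized most. Up to the factor in Theorem 1, this preference for redundant features delivers every benefit of the random split.

If only Rademacher complexity matters, there is an easier answer. The quantity that determines it in [13] is $U_s^2=4\ell\operatorname{tr}K_s$. Its mean is

$$E\,U_s^2=\gamma^{-1}\sum_j(1-\tau_j)|X_j|^2,\qquad \tau_j=\big[\lambda Z'Z(\gamma I+\lambda Z'Z)^{-1}\big]_{jj}.$$

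The weights $\bar W=\mathcal D(B^{-1})$ satisfy $K_{\bar W}=EK_s$. They therefore reproduce this mean exactly, and they are $0$-matching by operator convexity of the inverse. However, averaging kernels can inflate the effective dimension without bound, as the next example shows. The matrix $\Lambda$ in (4) prevents this.

### 4.2 A Chosen Split Can Do Much More

The randomness of the split is essential to Theorem 1.

**Proposition 1.** *For even $d\ge12$, there is an instance with $d$ scalar features, a split $s^*$, and a target $\mu$ such that, with $\sigma=1$,*

$$\operatorname{Risk}_\mu(K_{s^*})\le1+\tfrac12\log(1+d),\qquad \operatorname{Risk}_\mu(K_W)\ge d/64\ \text{ for all weight matrices } W.$$

*In this instance $D\le2$, while $N_1(K_{\bar W})\ge(d-1)/2$.*

*Proof.* Let $s^*$ have equally many entries of each sign. Put $v=s^*/\sqrt d$, $\mu=(1,\dots,1)'$, and $e=\mu/\sqrt d$. Take $X=Z=I-vv'$, and choose $\gamma,\lambda$ so that $B=d^{-1}vv'+d(I-vv')$. Then

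$$K_{s^*}=d\,ee'+d^{-1}(I-ee'-vv'),$$

and (5) gives the first bound. By (3), $N_1(K_s)\le2$ for every $s$. Also $\bar W\succeq I$, so $N_1(K_{\bar W})\ge(d-1)/2$.

For the lower bound on risk, we may assume $W\succ0$ by continuity. Let $h=W(I+W)^{-1}$ and $\bar h=\operatorname{tr}h/d$. Since $Xe=e$, the Sherman–Morrison formula gives

$$e'H(K_W)e=e'(h^{-1}-vv')^{-1}e=\bar h+\frac{(e'hv)^2}{1-\bar h}\le\frac{\bar h}{1-\bar h}.$$

If $\bar h\le1/3$, then $\mu'R(K_W)\mu\ge d/2$, and the risk is at least $d/4$.

Otherwise, note that $K_W$ has the same eigenvalues as $W-W^{1/2}vv'W^{1/2}$. By (3), $N_1(K_W)\ge d\bar h-1\ge d/4$. For $x\ge0$ we have $\log(1+x)-\frac x{1+x}\ge\frac12\big(\frac x{1+x}\big)^2$. The risk is therefore at least $N_2(K_W)/4\ge N_1(K_W)^2/(4d)\ge d/64$. □

In this example, the features in each view of $s^*$ sum to the same multiple of the target. Theorem 1 shows that a random split loses nearly all of the resulting advantage: its expected risk is $\Omega(d)$.

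## 5 Proofs

### 5.1 Proof of Theorem 1

For $x\ge0$,

$$\int_0^1\Big(\frac{tx}{1+tx}\Big)^2\frac{dt}t=\log(1+x)-\frac x{1+x}.$$

Hence (5) can be written as

$$2\operatorname{Risk}_\mu(K)=\frac{\mu'R(K)\mu}{\sigma^2}+\int_0^1N_2(tK)\,\frac{dt}t .$$

Apply Theorem 2 with $\varepsilon=1/2$. The first term for $K_W$ is at most twice its mean for $K_s$, and the second is at most $(L+3)^2$ times its mean. □

### 5.2 Proof of Theorem 2

We first use (4) to normalize the CoRLS quadratic form so that its mean is the identity. A second-moment calculation then gives (6). Next we show that the normalized form is well conditioned for most splits. Finally, we average the CoRLS solutions over those splits. Note that $L\ge64$ throughout.

#### 5.2.1 Normalizing the Problem

Write $R=R(K_W)$ and $P=(\Lambda+B)^{-1}$, and define

$$\tilde X=R^{1/2}XW^{1/2},\qquad V=W^{-1/2}P^{1/2},\qquad A_j=\tilde X_jV_j,$$

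where $\tilde X_j$ is the $j$th block of columns and $V_j$ is the $j$th block of rows. The definition of $R$ and the second equation in (4) give

$$\tilde X\tilde X'=H(K_W)\preceq I,\qquad V_jV_j'=I/L. \tag{7}$$

Since $W$ commutes with $S$, we can define

$$M:=R^{1/2}XSP^{1/2}=\sum_js_jA_j .$$

By (4) and (7), its two second moments are

$$\Gamma:=EM'M=\sum_jA_j'A_j=P^{1/2}\Lambda P^{1/2}\preceq I,$$

$$F:=EMM'=\sum_jA_jA_j'=H(K_W)/L\preceq I/L .$$

Let $\Xi=M'M-\Gamma$. Because $I-\Gamma=P^{1/2}BP^{1/2}$,

$$I+\Xi=P^{1/2}\big(SX'RXS+B\big)P^{1/2}\succ0. \tag{8}$$

For a fixed symmetric $\ell\times\ell$ matrix $\Theta$, put

$$\Xi_\Theta=M'\Theta M-E[M'\Theta M]=\sum_{i<j}s_is_j(A_i'\Theta A_j+A_j'\Theta A_i),$$

so that $\Xi_I=\Xi$. The products $s_is_j$ are orthonormal, and thus

$$E\|\Xi_\Theta\|_F^2\le2\sum_{i,j}\|A_i'\Theta A_j\|_F^2=2\operatorname{tr}(F\Theta F\Theta). \tag{9}$$

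#### 5.2.2 Comparing Effective Dimensions

By (8) and the Woodbury formula,

$$\tilde H:=M(I+\Xi)^{-1}M'=H\big(R^{1/2}K_sR^{1/2}\big).$$

Since $R\preceq I$, the ordered eigenvalues of $R^{1/2}K_sR^{1/2}$ are at most those of $K_s$. So $\operatorname{tr}\tilde H^q\le N_q(K_s)$.

Let $q\in\{1,2\}$ and $\Theta=F^{q-1}$, with $F^0=I$. We use $(I+\Xi)^{-1}\succeq I-\Xi$ and $E\Xi=0$, then Cauchy–Schwarz and (9), and finally $F\preceq I/L$:

$$\begin{aligned}
\operatorname{tr}(\Theta\,E\tilde H)&\ge\operatorname{tr}F^q-E\operatorname{tr}(\Xi\,\Xi_\Theta)\\
&\ge\operatorname{tr}F^q-2\big(\operatorname{tr}F^2\operatorname{tr}F^{2q}\big)^{1/2}\\
&\ge(1-2/L)\operatorname{tr}F^q .
\end{aligned}$$

It follows that $E\operatorname{tr}\tilde H^q\ge(1-2/L)^q\operatorname{tr}F^q$. For $q=1$ this is immediate. For $q=2$ it holds because $\operatorname{tr}(F\,E\tilde H)\le\|F\|_F\,(E\|\tilde H\|_F^2)^{1/2}$. Now $\operatorname{tr}F^q=N_q(K_W)/L^q$ and $L^2/(L-2)\le L+3$, so (6) holds at $t=1$. This argument needed only $L\ge6$.

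For $t<1$, let $W^{(t)}$ be the level-$L$ weights for the pair $(\sqrt t\,X,B)$. The first update in (4) becomes

$$\Lambda=\mathcal D\big(X'(t^{-1}I+K_W)^{-1}X\big),$$

which is no larger than its value at $t=1$. Induction over the iterations gives $W^{(t)}\succeq W$. Applying the case already proved to $\sqrt t\,X$, we get

$$N_q(tK_W)\le N_q(tK_{W^{(t)}})\le(L+3)^q\,E\,N_q(tK_s).$$

#### 5.2.3 Most Splits Are Well Conditioned

General inequalities for matrix chaos [3] apply to $\Xi$, but they involve logarithms of $n$ and $d$. We need a single logarithm of $D$. We obtain it by bounding multiplication by $\Xi$ on polynomials of low degree, using creation and annihilation operators. This approach to trace moments is used in [2, 8]. The step specific to our factorization $A_j=\tilde X_jV_j$ is the following lemma.

**Lemma 1.** *For any $c_1,\dots,c_d\in\mathbf R^n$,*

$$\Big|\sum_{i,j}(A_ic_j)'(A_jc_i)\Big|\le\frac bL\sum_j|c_j|^2 .$$

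*Proof.* Let $\tilde x_\alpha$ be the columns of $\tilde X$, let $v_\alpha'$ be the rows of $V$, and let $j(\alpha)$ be the block containing coordinate $\alpha$. The sum on the left equals

$$\sum_{\alpha,\beta}(\tilde x_\alpha'\tilde x_\beta)(v_\alpha'c_{j(\beta)})(v_\beta'c_{j(\alpha)}).$$

This is the inner product of $\sum_\alpha\tilde x_\alpha\otimes v_\alpha\otimes c_{j(\alpha)}$ and $\sum_\beta\tilde x_\beta\otimes c_{j(\beta)}\otimes v_\beta$. Since $\|\tilde X\|\le1$, each of these vectors has squared norm at most $\sum_\alpha|v_\alpha|^2|c_{j(\alpha)}|^2$. By (7), $|v_\alpha|^2=1/L$, and each block has at most $b$ coordinates. □

**Lemma 2.** *If $p$ is a positive integer and $L\ge64bp$, then*

$$E\operatorname{tr}\Xi^{2p}\le(15/32)^{2p-2}\,E\operatorname{tr}\Xi^2.$$

*Proof.* Give vector-valued functions of $s$ the inner product $\langle c,\tilde c\rangle=E[c'\tilde c]$ and norm $\|\cdot\|_2$. Let $\mathcal P$ be the space of $\mathbf R^n$-valued multilinear polynomials in $s$ of degree at most $2p$.

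Let $a_j$ be the linear operator that deletes $s_j$ from each monomial containing it and sends the other monomials to zero. Its adjoint $a_j^*$ inserts $s_j$ in each monomial lacking it and sends the others to zero. Both commute with constant matrices. Multiplication by $s_j$ equals $a_j+a_j^*$, and

$$a_ia_j^*=a_j^*a_i\quad(i\ne j),\qquad a_ja_j^*=I-a_j^*a_j. \tag{10}$$

Fix $c\in\mathcal P$ with $\|c\|_2=1$. Put $c_j=a_jc$ and $\theta=2bp/L\le1/32$. The degree bound gives $\sum_j\|c_j\|_2^2\le2p$. Decompose

$$Mc=c^-+c^+,\qquad c^-=\sum_jA_jc_j,\qquad c^+=\sum_jA_ja_j^*c .$$

By (7), $\|c^-\|_2^2\le\sum_j\|V_jc_j\|_2^2\le\theta$. By (10),

$$\|c^+\|_2^2-\langle c,\Gamma c\rangle=\sum_{i,j}\langle A_ic_j,A_jc_i\rangle-2\sum_j\|A_jc_j\|_2^2 .$$

Lemma 1 and the bound $\|A_j\|^2\le1/L$ place the right side in $[-3\theta,\theta]$. In particular, $\|c^+\|_2^2\le1+\theta$. Expanding $\|c^-+c^+\|_2^2$ now gives

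$$|\langle c,\Xi c\rangle|=\big|\,\|Mc\|_2^2-\langle c,\Gamma c\rangle\big|\le3\theta+2\sqrt{\theta(1+\theta)}\le\frac{3+2\sqrt{33}}{32}<\frac{15}{32}.$$

Let $\mathcal T$ be the operator on $\mathcal P$ that multiplies by $\Xi$ and then projects orthogonally onto $\mathcal P$. It is self-adjoint, so $\|\mathcal T\|\le15/32$. If $e$ is a constant vector, then $\Xi^ie\in\mathcal P$ for $i\le p$, and hence $\Xi^pe=\mathcal T^{p-1}(\Xi e)$. Take squared norms and sum over an orthonormal basis of vectors $e$. □

Define the event $\mathcal E=\{\|\Xi\|\le15/16\}$. By (9) and (6),

$$E\operatorname{tr}\Xi^2\le\frac{2\operatorname{tr}F}L\le\frac{2(L+3)D}{L^2}\le\frac{67D}{32L}.$$

If $p=1$ or $L\ge64bp$, Markov's inequality therefore gives

$$\Pr(\mathcal E^c)\le(16/15)^{2p}\,E\operatorname{tr}\Xi^{2p}\le4^{1-p}\cdot\frac{3D}L .$$

When $L\ge64+3D/\varepsilon$, take $p=1$. Otherwise take $p=\lceil\log_4(1+D/\varepsilon)\rceil$, for which $L\ge64bp$. In both cases $\pi:=\Pr(\mathcal E)\ge1-\varepsilon$.

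#### 5.2.4 Averaging the CoRLS Solutions

Fix $y$, and let $w=w(s)$ solve (1). Write $E_{\mathcal E}$ for expectation conditional on $\mathcal E$, and put $\bar w=E_{\mathcal E}w$. We show that the CoRLS penalty, together with the variation of $Xw$ across splits, pays for the weighted penalty of $\bar w$.

We have $R\preceq I$, and $X'RX\preceq W^{-1}$ by (7). Thus

$$\begin{aligned}
E_{\mathcal E}|y-Xw|^2&=|y-X\bar w|^2+E_{\mathcal E}|X(w-\bar w)|^2\\
&\ge|y-X\bar w|^2+E_{\mathcal E}\big[(w-\bar w)'X'RX(w-\bar w)\big]\\
&\ge|y-X\bar w|^2+E_{\mathcal E}\big[w'X'RXw\big]-\bar w'W^{-1}\bar w .
\end{aligned}$$

On $\mathcal E$, equation (8) gives $X'RX+SBS\succeq\frac1{16}SP^{-1}S$. Adding the CoRLS penalty to both sides above, we obtain

$$E_{\mathcal E}\big[y'R(K_s)y\big]\ge|y-X\bar w|^2+\tfrac1{16}E_{\mathcal E}\big[w'SP^{-1}Sw\big]-\bar w'W^{-1}\bar w. \tag{11}$$

For any fixed vector $z$, we have $w'SP^{-1}Sw\ge2z'w-z'SPSz$. Also, by (4),

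$$E_{\mathcal E}[SPS]\preceq\frac{\mathcal D(P)}\pi=\frac W{L\pi}.$$

Choosing $z=L\pi W^{-1}\bar w$ yields

$$E_{\mathcal E}\big[w'SP^{-1}Sw\big]\ge L\pi\,\bar w'W^{-1}\bar w .$$

Since $L\pi\ge32$, the right side of (11) is at least $|y-X\bar w|^2+\bar w'W^{-1}\bar w$. By (2), this is at least $y'R(K_W)y$. The splits outside $\mathcal E$ contribute a nonnegative amount, so

$$E\big[y'R(K_s)y\big]\ge\pi\,y'R(K_W)y\ge(1-\varepsilon)\,y'R(K_W)y. \qquad\square$$

### 5.3 Proof of Theorem 3

In each example, the features have a large part that cancels for certain splits and exposes a small remaining part. A reweighting can reproduce the cancellation only by giving large weight to every feature involved.

#### 5.3.1 A Common Construction

Fix matrices $X_0$ and $C$ with $n$ columns, and a subspace $\mathcal V\subset\mathbf R^n$ of dimension at most $k$. Say that a split *exposes* row $a$ of $C$ if some $v\in\mathcal V$ has $X_0Sv=0$ and $CSv$ equal to the $a$th coordinate vector.

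**Lemma 3.** *Suppose that each row of $C$ is exposed with probability at least $\pi_0>\varepsilon$. For every $T>0$, there is an instance with $D\le k+1$ in which every $\varepsilon$-matching $W$ has the following properties.*

*(i) $N_1(K_W)\ge N_1(X_0WX_0')$.*

*(ii) For each row $a$, there is a $w$ with $|X_0w|\le1$, $(Cw)_a\ge T$, and $w_jw_j'\preceq W_j$ for every block $j$.*

*Every orthogonal map preserving $X_0'X_0$, $C'C$, and $\mathcal V$ also preserves the matrices $X'X$ and $B$ of this instance.*

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa^2(1-\varepsilon)>1-\pi_0$, and let $\delta=(1-\kappa)/T$. Let $Q$ be the orthogonal projection onto $\mathcal V$. For $0<\eta<1$, take

$$X=\begin{pmatrix}X_0\\ \delta C\end{pmatrix},\qquad B=\eta Q+\eta^{-1}(I-Q).$$

This $B$ has the form in (1), with $Z=I-Q$. The last claim of the lemma is immediate, and (i) follows from interlacing. By (3), $D\le k+\eta\|X\|_F^2$.

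Let $y$ be the coordinate vector for the row of $X$ that comes from row $a$ of $C$. If $s$ exposes $a$ through $v$, then $w=Sv/\delta$ has objective $\eta|v|^2/\delta^2$, which tends to zero with $\eta$. For any other split, $w=0$ has objective $1$. There are finitely many splits and rows, so for small enough $\eta$ we have $D\le k+1$ and, for every $a$,

$$E\big[y'R(K_s)y\big]\le\kappa^2(1-\varepsilon).$$

An $\varepsilon$-matching $W$ then has $y'R(K_W)y\le\kappa^2$. By (2), some $w=W^{1/2}z$ satisfies $|y-Xw|^2+|z|^2\le\kappa^2$. This gives $|X_0w|\le1$ and $\delta(Cw)_a\ge1-\kappa$. Since $|z_j|\le1$, it also gives $w_jw_j'\preceq W_j$. □

#### 5.3.2 Scalar Features

Take $k$ groups of $m$ scalar features. Let $X_0$ be the projection that subtracts from each coordinate the mean of its group. It has rank $k(m-1)$, and we let $\mathcal V$ be its null space. By Lemma 3(i), it suffices to show that $W\succeq I$, for then $N_1(K_W)\ge k(m-1)/2$.

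We use one observation. If $|X_0w|\le1$ and $w$ sums to at least $2m$ on some group, then every coordinate of $w$ in that group is at least $1$.

For (a), take $m-1=\lfloor\log_2(1/(2\varepsilon))\rfloor$, and let row $a$ of $C$ be the indicator of group $a$. This row is exposed when the signs on group $a$ are all equal, which has probability $2^{1-m}\ge2\varepsilon$. Apply Lemma 3 with $T=2m$. The observation gives $W_j\ge1$ throughout every group.

For (b), take $m-1=\lfloor\log_2(k/(2\varepsilon))\rfloor$, and let $C$ be a single row of ones. It is exposed when the signs on at least one group are all equal. This has probability

$$1-(1-2^{1-m})^k\ge1-e^{-2\varepsilon}>\varepsilon .$$

Apply Lemma 3 with $T=2km$. Then $w$ sums to at least $2m$ on some group, so some $W_j\ge1$. Permuting the groups, or the features within a group, preserves $X_0'X_0$, $C'C$, and $\mathcal V$. If $W$ is symmetric for the data, all of its diagonal entries are therefore equal.

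#### 5.3.3 General Kernels

For (c), index the blocks by triples $j=(\xi,\zeta,i)$. Here $\xi$ and $\zeta$ are orthogonal members of $\{\pm e_1,\dots,\pm e_k\}\subset\mathbf R^k$, and $1\le i\le m$. Identify block $j$ with the hyperplane $\xi_j^\perp$, so that $b=k-1$. Define

$$X_0w=\sum_j\xi_j\wedge w_j,\qquad Cw=\sum_j\zeta_j'w_j,\qquad \mathcal V=\big\{(\operatorname{Proj}_{\xi_j^\perp}c)_j:c\in\mathbf R^k\big\}.$$

The exterior products lie in the space with orthonormal basis $e_\alpha\wedge e_\beta$, $\alpha<\beta$, which has dimension $k(k-1)/2$. Since $w_j\perp\xi_j$, we have $|\xi_j\wedge w_j|=|w_j|$.

Given a split, let $c=\sum_js_j\xi_j$ and $\tilde c=\sum_js_j\zeta_j$, and let $v\in\mathcal V$ correspond to $c$. Then

$$X_0Sv=c\wedge c=0,\qquad CSv=\tilde c'c .$$

So the single row of $C$ is exposed whenever $\tilde c'c\ne0$. As $m\to\infty$, the pair $(c,\tilde c)/\sqrt m$ converges in law to a Gaussian vector. Its covariance is a positive multiple of the identity, because the cross terms cancel under $\zeta\mapsto-\zeta$. Hence $\Pr(\tilde c'c\neq0)\to1$, and we fix $m$ for which this probability exceeds $\varepsilon$.

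Apply Lemma 3 with $T=d$. Some block then has $|w_j|\ge1$, and so $\|X_0WX_0'\|\ge|\xi_j\wedge w_j|^2\ge1$.

A signed permutation $g$ of $\mathbf R^k$ maps block $(\xi,\zeta,i)$ onto block $(g\xi,g\zeta,i)$ by $w_j\mapsto gw_j$. This action preserves $C$ and $\mathcal V$, and it transforms $X_0w$ by the orthogonal map $g\wedge g$. If $W$ is symmetric for the data, then $X_0WX_0'$ commutes with every $g\wedge g$.

The sign changes act on the vectors $e_\alpha\wedge e_\beta$ by distinct characters, so $X_0WX_0'$ is diagonal. The permutations act transitively on the pairs $\{\alpha,\beta\}$, so it is a multiple of the identity. Thus $X_0WX_0'\succeq I$, and Lemma 3(i) gives $N_1(K_W)\ge k(k-1)/4$. □

## 6 Conclusions

For scalar features, co-regularization over a random split is matched, up to logarithmic factors, by a deterministic reweighting that favors redundant features. Any larger advantage over reweighting must come from the choice of views, and Proposition 1 shows that this choice can be worth a great deal. When whole kernels are split, a matching additive kernel still exists, but a symmetric rule may have to square the effective dimension.

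Our results concern fixed input points, independent fair assignments, and views formed by adding kernels. They do not cover splits constrained to have exactly equal size, as in the experiments of [13], or nonadditive views such as a Gaussian kernel on each half of the features. We also leave open whether, for scalar features and fixed $\varepsilon$, weights that break the symmetries of the data can attain effective dimension $O(D)$.
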